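\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SK}{\mathcal{S}_{\mathrm{KKT}}}

\title{On the robust isolated calmness of nonsmooth optimization problems
on Riemannian manifolds: a proof by exact penalization}
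\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Ding and Zhou showed that, at a local solution of a nonsmooth optimization
problem on a Riemannian manifold, the KKT solution mapping is robustly isolated
calm exactly when the strict Robinson constraint qualification (M-SRCQ) and the
second order sufficient condition (M-SOSC) hold. We give a short, self-contained
proof. Starting from isolated calmness, one exact penalty argument solves all
nearby KKT systems, and both conditions can be read off from these solutions.
Apart from compactness and Taylor's formula, the only tools are the inverse
function theorem and the sum rule of convex analysis. The Robinson constraint
qualification need not be assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse principal component analysis and robust matrix completion both minimize a
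nonsmooth function over a manifold of matrices. They are instances of the problem
\begin{equation}\label{eq:prime}
\begin{array}{ll}
\min & f(x)+\theta(g_1(x))\\
\text{s.t.} & g_2(x)\in\Q,\quad x\in\M.
\end{array}
\end{equation}
Here $\M$ is an $n$-dimensional smooth Riemannian manifold, and $\mathbb{Y}$ and
$\mathbb{Z}$ are Euclidean spaces. The maps $f:\M\to\R$, $g_1:\M\to\mathbb{Y}$ and
$g_2:\M\to\mathbb{Z}$ are of class $C^2$. The function
$\theta:\mathbb{Y}\to(-\infty,+\infty]$ is proper, closed and convex, and the set
$\Q\subset\mathbb{Z}$ is nonempty, closed and convex.

Robust isolated calmness asks that every slightly perturbed Karush--Kuhn--Tucker
(KKT) system have a solution near the reference one, and that the error of each
such solution be at most proportional to the perturbation. For
$C^2$-cone reducible $\theta$ and $\Q$, Bao, Ding and Zhou
\cite[Section 3.3]{BDZ} characterized this property by the M-SRCQ and the M-SOSC,
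at a local solution satisfying the Robinson constraint qualification (M-RCQ). They
pass to a normal chart and, following \cite{CS18}, to an epigraph formulation.
They then invoke the Euclidean theorem of Ding, Sun and Zhang
\cite[Theorem 24]{DSZ17}, which carries the difficulty.

The Euclidean theory began with nonlinear programs \cite{B94,DR97}. The proof in
\cite{DSZ17} for $C^2$-cone reducible constraints uses the graphical derivative
criterion for isolated calmness, a formula for the directional derivative of the
metric projection, and the no-gap second order optimality conditions. Robustness
needs a further argument, based on the Aubin property of the feasible set, Berge's
theorem and the upper semicontinuity of the multipliers. Mohammadi, Mordukhovich
and Sarabi \cite[Section 4]{MMS19} treat the larger class of parabolically regular
sets. They rely on the proto-differentiability of the normal cone mapping, the
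no-gap conditions and a characterization of unique multipliers, and they use an
auxiliary problem to make the second order necessary condition strict. Recent work
on convex problems \cite{NP26} also goes through graphical derivatives.

The proof below uses none of these results, because it establishes solvability
\emph{first}, directly from isolated calmness. We minimize the perturbed problem
after adding a slack variable and two penalty terms. The minimizer solves some
perturbed KKT system, and the calmness estimate forces both penalty terms to vanish
(Proposition~\ref{pro:penalty}). This is robustness. A first order expansion of
these solutions gives the M-SRCQ, and their minimality gives the M-SOSC
(Proposition~\ref{pro:nec}).

Several ingredients are borrowed. Obtaining multipliers from a penalized problem is
classical \cite{M73,Bu91}. Our derivation of the M-SOSC is in the spirit of the
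results that deduce quadratic growth from subregularity of a subdifferential
\cite{DI13,DMN13}. Lemma~\ref{lem:second} is a known consequence of the reduction
approach \cite[Section 3.4.4]{BS00}, \cite{S03}, and we prove it directly. The
sufficiency part (Proposition~\ref{pro:suff}) is the usual normalization argument.
Its passage to the limit in a subgradient inequality is the easy half of Attouch's
theorem \cite[Theorem 12.35]{RW98}, written out in one line.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:ric} contains the
whole proof. Section~\ref{sec:alm} records the resulting estimate for the augmented
Lagrangian method, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notations}\label{sec:prelim}

We write $\B_r$ for the closed ball of radius $r$ about the origin of a Euclidean
space, and $\dist$ for the Riemannian distance. Given $x^*\in\M$, let $\varphi$ be a
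normal coordinate chart on a small geodesic ball $\mathcal{U}$ about $x^*$. We
identify $T_{x^*}\M$ with $\R^n$ by the isometry $D\varphi(x^*)$. Then
$\varphi(x^*)=0$ and, for $x\in\mathcal{U}$ and every $C^2$ function $h$,
\begin{equation}\label{eq:chart}
\dist(x,x^*)=\|\varphi(x)\|,\qquad \Hess h(x^*)=\nabla^2(h\circ\varphi^{-1})(0).
\end{equation}

\begin{definition}
A set-valued mapping $\Gamma$ from a Euclidean space to a Riemannian manifold is
\emph{isolated calm} at the origin for $\bar s\in\Gamma(0)$ if there are $\kappa>0$
and neighborhoods $\mathcal{O}$ of $0$ and $\mathcal{V}$ of $\bar s$ such that
$\dist(s,\bar s)\le\kappa\|a\|$ for all $a\in\mathcal{O}$ and
$s\in\Gamma(a)\cap\mathcal{V}$. It is \emph{robustly isolated calm} if, in addition,
$\Gamma(a)\cap\mathcal{V}\ne\emptyset$ for all $a\in\mathcal{O}$.
\end{definition}

\begin{definition}[{\cite[Definition 3.135]{BS00}}]\label{def:red}
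A closed convex set $E$ is \emph{$C^2$-cone reducible} at $\bar\zeta\in E$ if it
coincides near $\bar\zeta$ with $\Xi^{-1}(C_0)$, where $C_0$ is a pointed closed
convex cone in a Euclidean space, $\Xi$ is $C^2$, $\Xi(\bar\zeta)=0$ and
$\Xi'(\bar\zeta)$ is onto. The function $\theta$ is $C^2$-cone reducible at $u$ if
$\epi\theta$ is so at $(u,\theta(u))$.
\end{definition}

The tangent and normal cones of a convex set $E$ at $u$ are $\T_E(u)$ and
$\mathcal{N}_E(u)$. Its indicator function, support function and projection are
$\iota_E$, $\sigma(\cdot,E)$ and $\Pi_E$. The second order tangent set
$\T^2_E(u,d)$ consists of all $w$ such that $u+t_kd+\frac12t_k^2w_k\in E$ for some
$t_k\downarrow0$ and $w_k\to w$. For a proper closed convex function $h$, finite at
$u$, the epiderivatives are
\begin{align*}
h^{\downarrow}(u;d)&=\liminf_{t\downarrow0,\ d'\to d}\frac{h(u+td')-h(u)}{t},\\
h_-^{\downarrow\downarrow}(u;d,w)&=\liminf_{t\downarrow0,\ w'\to w}
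\frac{h(u+td+\frac12t^2w')-h(u)-t\,h^{\downarrow}(u;d)}{\frac12t^2},
\end{align*}
the second being defined when the first is finite. By the definitions,
$\T_{\epi h}(u,h(u))=\epi h^{\downarrow}(u;\cdot)$. The proximal point
$v=\prox_h(u)$ is characterized by $u-v\in\partial h(v)$.

We use the sum rule in the following form \cite[Theorems 23.8 and 23.9]{R70}. If
$h_1$ is proper and convex, $h_2$ is finite and convex, and $\Lambda$ is linear, then
the subdifferential of $s\mapsto h_1(s)+h_2(\Lambda s+c)$ at $s$ is
$\partial h_1(s)+\Lambda^*\partial h_2(\Lambda s+c)$.

\section{The robust isolated calmness of the KKT solution mapping}\label{sec:ric}

\subsection{The constraint qualification and the second order condition}

Let $L(x,y,z)=f(x)+\langle y,g_1(x)\rangle+\langle z,g_2(x)\rangle$. The multiplier
set $M(x)$ consists of the pairs $(y,z)$ with
\[
\grad_xL(x,y,z)=0,\qquad y\in\partial\theta(g_1(x)),\qquad
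z\in\mathcal{N}_\Q(g_2(x)).
\]
Throughout, we fix $x^*$ and $(y^*,z^*)\in M(x^*)$, and put $g_i^*=g_i(x^*)$ and
$A_i=Dg_i(x^*)$. As in \cite{BDZ}, we assume that \emph{$\theta$ is $C^2$-cone
reducible at $g_1^*$ and $\Q$ is $C^2$-cone reducible at $g_2^*$}. Define
\[
K_1=\{d\mid\theta^{\downarrow}(g_1^*;d)=\langle y^*,d\rangle\},\qquad
K_2=\T_\Q(g_2^*)\cap(z^*)^\perp,
\]
and set $K=K_1\times K_2$, $A=(A_1,A_2)$ and $\W=\mathbb{Y}\times\mathbb{Z}$. The
critical cone is
\[
\mathcal{C}(x^*)=\{\xi\mid A_2\xi\in K_2,\
Df(x^*)\xi+\theta^{\downarrow}(g_1^*;A_1\xi)=0\}=\{\xi\mid A\xi\in K\},
\]
where the second equality follows from $\grad_xL(x^*,y^*,z^*)=0$. For finite
$\theta$, the term $\theta^{\downarrow}(g_1^*;A_1\xi)$ is the Clarke derivative
$(\theta\circ g_1)^\circ(x^*;\xi)$ used in \cite{BDZ}.

\begin{definition}
The \emph{M-SRCQ} holds at $x^*$ with respect to $(y^*,z^*)$ if
\begin{equation}\label{eq:srcq}
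A\,T_{x^*}\M+K=\W.
\end{equation}
The \emph{M-SOSC} holds at $x^*$ if, for every $\xi\in\mathcal{C}(x^*)\setminus\{0\}$,
\begin{equation}\label{eq:msosc}
\sup_{(y,z)\in M(x^*)}\Big\{\langle\xi,\Hess_xL(x^*,y,z)\xi\rangle-\psi_\xi^*(y)
-\sigma\big(z,\T^2_\Q(g_2^*,A_2\xi)\big)\Big\}>0,
\end{equation}
where $\psi_\xi^*$ is the conjugate of
$\psi_\xi=\theta_-^{\downarrow\downarrow}(g_1^*;A_1\xi,\cdot)$.
\end{definition}

\begin{remark}
The Hessian in \eqref{eq:msosc} includes the term $\langle y,g_1\rangle$, as it does
in the epigraph form of the M-SOSC in \cite{BDZ}. The composite form printed there
omits this term, which we read as a misprint. Indeed, take $\M=\R$, $f=0$,
$g_1(x)=x^2$, $\theta(u)=u$ and no constraint. The system \eqref{eq:kkt} below has
the unique solution $(x,y)=(a/2,1)$, but without that term \eqref{eq:msosc} would
read $0>0$.
\end{remark}

\subsection{The equivalent perturbed problem}

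For $a\in\R^n$ and $b=(b_1,b_2)\in\W$, the perturbed problem of \cite{BDZ} minimizes
$f(x)+\theta(g_1(x)+b_1)-\langle a,\varphi(x)\rangle$ over $x\in\mathcal{U}$ subject
to $g_2(x)+b_2\in\Q$. Its KKT system is
\begin{equation}\label{eq:kkt}
\grad_xL(x,y,z)=D\varphi(x)^*a,\quad y\in\partial\theta(g_1(x)+b_1),\quad
z\in\mathcal{N}_\Q(g_2(x)+b_2),
\end{equation}
and $\SK(a,b)$ denotes the set of solutions $(x,y,z)$. The natural mapping is
\[
F(x,y,z)=\big(\grad_xL(x,y,z),\ g_1(x)-\prox_\theta(g_1(x)+y),\
g_2(x)-\Pi_\Q(g_2(x)+z)\big).
\]
To regard $F^{-1}$ as a mapping on $\R^n\times\W$, we identify
$D\varphi(x)^*a\in T_x\M$ with $a\in\R^n$, as in \eqref{eq:kkt}.

We now move the KKT point, including its multiplier, to the origin. Identify $x$ with
$\varphi(x)$, so that $x^*=0$, and put $\lambda=(y-y^*,z-z^*)$ and
\begin{align*}
\ell(x)&=L(x,y^*,z^*)-L(0,y^*,z^*), &
G(x)&=(g_1(x)-g_1^*,\ g_2(x)-g_2^*),\\
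\Phi_1(v_1)&=\theta(g_1^*+v_1)-\theta(g_1^*)-\langle y^*,v_1\rangle, &
\Phi_2(v_2)&=\iota_\Q(g_2^*+v_2)-\langle z^*,v_2\rangle.
\end{align*}
Let $\Phi(v)=\Phi_1(v_1)+\Phi_2(v_2)$ and $H=\nabla^2\ell(0)$. Then
\[
\ell(0)=0,\quad\nabla\ell(0)=0,\quad G(0)=0,\quad G'(0)=A,\quad
\Phi_i\ge0=\Phi_i(0).
\]
Up to a constant, problem \eqref{eq:prime} on $\mathcal{U}$ is the minimization of
$\Psi(\cdot,0)$, where
\[
\Psi(x,u)=\ell(x)+\Phi(G(x)+u).
\]
The system \eqref{eq:kkt} becomes
\begin{equation}\label{eq:S}
\nabla\ell(x)+G'(x)^*\lambda=a,\qquad\lambda\in\partial\Phi(G(x)+b).
\end{equation}
Let $S(a,b)$ be its set of solutions $(x,\lambda)$. By \eqref{eq:chart}, $\SK$ is
(robustly) isolated calm at the origin for $(x^*,y^*,z^*)$ if and only if $S$ is so
at the origin for $(0,0)$. We omit these reference points from now on.

For $d=(d_1,d_2)\in K$, define
\[
q(d)=q_1(d_1)+q_2(d_2),\qquad
q_i(d_i)=\inf_w\,(\Phi_i)_-^{\downarrow\downarrow}(0;d_i,w).
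\]
If $d=A\xi$, the two functions of $w$ minimized here are
$\psi_\xi(w)-\langle y^*,w\rangle$ and
$\iota_{\T^2_\Q(g_2^*,d_2)}(w)-\langle z^*,w\rangle$. Hence the expression in braces
in \eqref{eq:msosc} equals $\langle\xi,H\xi\rangle+q(A\xi)$ at $(y^*,z^*)$. Next,
\eqref{eq:srcq} clearly implies
\begin{equation}\label{eq:dual}
A^*\mu=0\ \text{ and }\ \langle\mu,d\rangle\le0\ \ \forall\,d\in K
\quad\Longrightarrow\quad\mu=0.
\end{equation}
If $(0,\mu)\in S(0,0)$, then $A^*\mu=0$ and
$\langle\mu_i,d_i\rangle\le\Phi_i^{\downarrow}(0;d_i)=0$ for $d_i\in K_i$. So
\eqref{eq:srcq} gives $M(x^*)=\{(y^*,z^*)\}$. Therefore the M-SRCQ and the M-SOSC
together are equivalent to \eqref{eq:srcq} and
\begin{equation}\label{eq:sosc}
\langle\xi,H\xi\rangle+q(A\xi)>0\quad\text{whenever }\xi\ne0\text{ and }A\xi\in K.
\end{equation}

Cone reducibility enters only through the next lemma.

\begin{lemma}\label{lem:second}
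On the cone $K$, the function $q$ agrees with a quadratic form. Moreover:
\begin{itemize}
\item[(a)] if $t_k\downarrow0$, $v_k/t_k\to d$ and $\Phi(v_k)=O(t_k^2)$, then
$d\in K$ and $\Phi(v_k)\ge\frac12t_k^2q(d)+o(t_k^2)$;
\item[(b)] for each $d\in K$ there is an arc $v(t)=td+O(t^2)$ such that
$\Phi(v(t))\le\frac12t^2q(d)+o(t^2)$ as $t\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Phi_i\ge0$, it suffices to treat each triple $(\Phi_i,K_i,q_i)$ and add the
results. We drop the index. The set $E=\epi\Phi$ is the image of $\epi\theta$ or of
$\Q\times\R_+$ under an invertible affine map, so it is $C^2$-cone reducible at $0$.
Take $\Xi$ and $C_0$ from Definition~\ref{def:red} and a right inverse $B$ of
$\Xi'(0)$, and put
\[
P(\zeta)=\zeta+B\big(\Xi(\zeta)-\Xi'(0)\zeta\big),\qquad
T=\{\zeta\mid\Xi'(0)\zeta\in C_0\}.
\]
Then $P(0)=0$, $P'(0)=I$ and $\Xi=\Xi'(0)P$. Thus $P$ is a $C^2$ diffeomorphism near
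$0$ that carries $E$ locally onto the closed cone $T$. As $P'(0)=I$, we get
$T=\T_E(0)=\epi\Phi^{\downarrow}(0;\cdot)$. In particular, the last coordinate is
nonnegative on $T$, and
$K=\{d\mid\Phi^{\downarrow}(0;d)=0\}=\{d\mid(d,0)\in T\}$. Write
\[
P''(0)\big((d,0),(d,0)\big)=-(w(d),\gamma(d)),
\]
so that $\gamma$ is a quadratic form.

In (a) we have $\Phi(v_k)/t_k\to0$, so $d\in K$. The point
$\zeta_k=(v_k,\Phi(v_k))=t_k(d,0)+o(t_k)$ lies in $E$. Hence the last coordinate of
$P(\zeta_k)$ is nonnegative, that is,
\[
\Phi(v_k)-\tfrac12t_k^2\gamma(d)+o(t_k^2)\ge0.
\]
In (b), let $v(t)$ be the first component of
\[
P^{-1}(td,0)=\big(td+\tfrac12t^2w(d),\ \tfrac12t^2\gamma(d)\big)+o(t^2)\in E.
\]
This proves (a) and (b) with $\gamma$ in place of $q$. For $d\in K$, the first of
these two displays gives $\Phi_-^{\downarrow\downarrow}(0;d,w)\ge\gamma(d)$ for all
$w$, and the second gives equality at $w=w(d)$. So $q=\gamma$ on $K$.
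\end{proof}

\subsection{The characterization of the robust isolated calmness}

We begin with sufficiency.

\begin{proposition}\label{pro:suff}
If \eqref{eq:srcq} and \eqref{eq:sosc} hold, then $0$ is a local minimizer of
$\Psi(\cdot,0)$ and $S$ is isolated calm.
\end{proposition}

\begin{proof}
If $0$ is not a local minimizer, there are $x_k$ with $t_k=\|x_k\|\downarrow0$,
$x_k/t_k\to\xi\ne0$ and
$\Phi(G(x_k))<-\ell(x_k)=-\frac12t_k^2\langle\xi,H\xi\rangle+o(t_k^2)$.
Lemma~\ref{lem:second}(a) with $v_k=G(x_k)$ then contradicts \eqref{eq:sosc}.

If $S$ is not isolated calm, there are $(x_k,\lambda_k)\in S(a_k,b_k)$ with
\[
t_k=\|x_k\|+\|\lambda_k\|\downarrow0,\qquad(a_k,b_k)=o(t_k),\qquad
(x_k,\lambda_k)/t_k\to(\xi,\mu)\ne0.
\]
The equation in \eqref{eq:S} gives $H\xi+A^*\mu=0$. The points $v_k=G(x_k)+b_k$
satisfy $v_k/t_k\to d:=A\xi$ and
\[
\Phi(v_k)+\langle\lambda_k,v-v_k\rangle\le\Phi(v)\qquad\forall\,v\in\W.
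\]
Taking $v=0$ shows that $\Phi(v_k)=O(t_k^2)$, so Lemma~\ref{lem:second}(a) applies
and $d\in K$. Now take $v=v(t_k)$, where $v(\cdot)$ is the arc of
Lemma~\ref{lem:second}(b) for a direction $d'\in K$. Dividing by $t_k^2$ and passing
to the limit, we obtain
\begin{equation}\label{eq:limit}
\tfrac12q(d)+\langle\mu,d'-d\rangle\le\tfrac12q(d')\qquad\forall\,d'\in K.
\end{equation}
For $d'=sd$ this says that $s=1$ minimizes $\frac12s^2q(d)-s\langle\mu,d\rangle$
over $s>0$. Hence $q(d)=\langle\mu,d\rangle=-\langle\xi,H\xi\rangle$, and
\eqref{eq:sosc} forces $\xi=0$. Thus $d=0$ and $A^*\mu=0$. Replacing $d'$ by $sd'$
in \eqref{eq:limit} and letting $s\downarrow0$ gives $\langle\mu,d'\rangle\le0$ on
$K$. By \eqref{eq:dual}, $\mu=0$, a contradiction.
\end{proof}

For the converse, we first note that the calmness estimate needs no restriction on
the multiplier.

\begin{lemma}\label{lem:global}
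If $S$ is isolated calm, there are $\kappa\ge1$ and $\delta>0$ such that
\begin{equation}\label{eq:calm}
\|x\|+\|\lambda\|\le\kappa(\|a\|+\|b\|)\quad\text{whenever }
(x,\lambda)\in S(a,b)\text{ and }\|x\|,\|a\|,\|b\|\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
By definition, \eqref{eq:calm} holds under an extra restriction
$\|\lambda\|\le\eta$, for some $\eta>0$. We claim that this restriction is automatic
for small $\delta$. Otherwise there are $(x_k,\lambda_k)\in S(a_k,b_k)$ with
$(x_k,a_k,b_k)\to0$, $s_k:=\eta/\|\lambda_k\|<1$ and $s_k\lambda_k\to\mu$. Since
$\Phi\ge0$, \eqref{eq:S} gives, for all $v$,
\[
G'(x_k)^*s_k\lambda_k=s_k(a_k-\nabla\ell(x_k)),\qquad
\langle s_k\lambda_k,v-G(x_k)-b_k\rangle\le s_k\Phi(v)\le\Phi(v).
\]
In the limit, $A^*\mu=0$ and $\mu\in\partial\Phi(0)$. So $(0,\mu)\in S(0,0)$ with
$\|\mu\|=\eta$, which contradicts the restricted estimate.
\end{proof}

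The next proposition is the main step. We allow a nonlinear perturbation $p$ of the
objective so that it also covers the natural mapping.

\begin{proposition}\label{pro:penalty}
Suppose that $0$ is a local minimizer of $\Psi(\cdot,0)$ and $S$ is isolated calm.
Then there are $\kappa,r,\varepsilon>0$ with the following property. If $p$ is a
$C^1$ function with $\|\nabla p\|\le\alpha$ on $\B_{2r}$, and
$\alpha+\|b\|\le\varepsilon$, then $\Psi(\cdot,b)-p$ has a minimizer $\bar x$ over
$\B_r$ such that, for some $\bar\lambda$,
\[
(\bar x,\bar\lambda)\in S(\nabla p(\bar x),b),\qquad
\|\bar x\|+\|\bar\lambda\|\le\kappa(\alpha+\|b\|).
\]
\end{proposition}

\begin{proof}
Take $\kappa$ and $\delta$ from Lemma~\ref{lem:global}, with $\delta$ so small that
$\B_\delta$ lies in the chart and $\Psi(\cdot,0)\ge0$ on $\B_\delta$. Put
$r=\delta/2$ and $\beta(x)=\frac1{4\kappa}\max\{\|x\|-r,0\}^2$. The function $\beta$
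is $C^1$, and $\|\nabla\beta\|\le r/(2\kappa)$ on $\B_\delta$. We may assume
$p(0)=0$. On $D=\B_\delta\times\B_\delta\subset\R^n\times\W$ we minimize the lower
semicontinuous function
\[
J(x,u)=\Psi(x,u)-p(x)+\beta(x)+\rho\|b-u\|.
\]

\emph{The minimum is attained in the interior.} Let
$J_\rho^0=\Psi+\beta+\rho\|u\|$ be the function $J$ for $p=0$ and $b=0$. At each
point of $\partial D$ it is positive for large $\rho$. This is clear if $u\ne0$, and
if $u=0$ then $\|x\|=\delta$, so $\Psi(x,0)+\beta(x)>0$. The sets $\{J_\rho^0>0\}$
are open and increase with $\rho$. By compactness we can fix $\rho>2\kappa\delta$
and $m>0$ with $J_\rho^0\ge m$ on $\partial D$. Choose
$0<\varepsilon<\min\{m/(2\rho),\,r/(2\kappa)\}$. On $D$, passing from $J_\rho^0$ to
$J$ changes the values by at most $\delta\alpha+\rho\|b\|\le\rho\varepsilon<m/2$.
Hence $J(0,0)<m/2$, while $J>m/2$ on $\partial D$. So $J$ has a minimizer
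$(\bar x,\bar u)$ in the interior of $D$.

\emph{The minimizer solves a KKT system.} In the variables $x$ and $v=G(x)+u$,
\[
J=(\ell-p+\beta)(x)+\Phi(v)+\rho\|G(x)+b-v\|.
\]
Replace $\ell-p+\beta$ and $G$ by their linearizations at $\bar x$. This changes $J$
by $o(\|x-\bar x\|)$ and makes it convex, so the same point minimizes the new
function. The sum rule gives a vector $\bar\lambda$ with
\[
\bar\lambda\in\rho\,\partial\|\cdot\|(b-\bar u),\qquad
(\bar x,\bar\lambda)\in S(\bar a,\bar u),\qquad
\bar a:=\nabla p(\bar x)-\nabla\beta(\bar x).
\]

\emph{Both penalty terms vanish.} Since $\|\bar a\|\le\alpha+r/(2\kappa)\le\delta$,
the estimate \eqref{eq:calm} applies and gives
$\|\bar\lambda\|\le2\kappa\delta<\rho$. Subgradients of the norm at nonzero points
have length one, so $\bar u=b$. Now \eqref{eq:calm} gives
$\|\bar x\|\le\kappa\varepsilon+r/2<r$. Hence $\nabla\beta(\bar x)=0$ and
$\bar a=\nabla p(\bar x)$, and \eqref{eq:calm} yields the asserted bound. Finally,
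$J(\cdot,b)=\Psi(\cdot,b)-p$ on $\B_r$, so $\bar x$ minimizes this function there.
\end{proof}

\begin{proposition}\label{pro:nec}
Under the assumptions of Proposition~\ref{pro:penalty}, \eqref{eq:srcq} and
\eqref{eq:sosc} hold.
\end{proposition}

\begin{proof}
Fix $b\in\W$ and $t_k\downarrow0$. For large $k$, Proposition~\ref{pro:penalty} with
$p=0$ gives $(x_k,\lambda_k)\in S(0,t_kb)$ of size $O(t_k)$. We may assume
$x_k/t_k\to\xi$. Then $v_k=G(x_k)+t_kb$ satisfies $v_k/t_k\to A\xi+b$ and
$0\le\Phi(v_k)\le\langle\lambda_k,v_k\rangle=O(t_k^2)$. By
Lemma~\ref{lem:second}(a), $A\xi+b\in K$. As $b$ is arbitrary, \eqref{eq:srcq}
holds.

Next choose $c>0$ with $\ell(x)\ge-c\|x\|^2$ on $\B_r$, and apply
Proposition~\ref{pro:penalty} with $p=\langle a,\cdot\rangle$. Since $\Phi\ge0$, the
minimum value is at least $-c\|\bar x\|^2-\|a\|\|\bar x\|$. With
$C=c\kappa^2+\kappa$, it follows that
\[
\ell(x)+\Phi(G(x)+b)\ge\langle a,x\rangle-C(\|a\|+\|b\|)^2
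\qquad\text{for all small }x,\ a,\ b.
\]
Let $A\xi\in K$, and let $v(t)$ be the arc of Lemma~\ref{lem:second}(b) for
$d=A\xi$. Substitute $x=t\xi$, $a=t\xi/(2C)$ and $b=v(t)-G(t\xi)=O(t^2)$. Dividing
by $t^2/2$ and letting $t\downarrow0$, we get
$\langle\xi,H\xi\rangle+q(A\xi)\ge\|\xi\|^2/(2C)$. This proves \eqref{eq:sosc}.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Let $(y^*,z^*)\in M(x^*)$, and let $\theta$ and $\Q$ be $C^2$-cone reducible at
$g_1(x^*)$ and $g_2(x^*)$, respectively. The following are equivalent:
\begin{itemize}
\item[(i)] the M-SOSC holds at $x^*$, and the M-SRCQ holds at $x^*$ with respect to
$(y^*,z^*)$;
\item[(ii)] $x^*$ is a local solution of \eqref{eq:prime}, and $\SK$ is robustly
isolated calm at the origin for $(x^*,y^*,z^*)$;
\item[(iii)] $x^*$ is a local solution of \eqref{eq:prime}, and $F^{-1}$ is robustly
isolated calm at the origin for $(x^*,y^*,z^*)$;
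\item[(iv)] $x^*$ is a local solution of \eqref{eq:prime}, and $\SK$ is isolated
calm at the origin for $(x^*,y^*,z^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions~\ref{pro:suff} and~\ref{pro:nec} give (i)$\Leftrightarrow$(iv).
Proposition~\ref{pro:penalty} with $p=\langle a,\cdot\rangle$ gives
(iv)$\Rightarrow$(ii), and the converse is trivial.

In the variables $(x,\lambda)$, the characterization of proximal points shows that
\begin{equation}\label{eq:FS}
F(x,\lambda)=(a,e)\quad\Longleftrightarrow\quad
(x,\lambda+e)\in S(a+G'(x)^*e,\,-e).
\end{equation}
The substitution $(x,\lambda,a,e)\mapsto(x,\lambda+e,a+G'(x)^*e,-e)$ is continuous,
fixes the origin and is its own inverse. Near the origin, it changes the norm of the
parameter $(a,e)$ by at most a constant factor and moves $(x,\lambda)$ by $\|e\|$.
So $F^{-1}$ is isolated calm if and only if $S$ is (this step is standard,
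cf.\ \cite{DSZ17}). In particular, (iii)$\Rightarrow$(iv). Conversely, assume (iv).
For small $(a,e)$, apply Proposition~\ref{pro:penalty} with
$p(x)=\langle a,x\rangle+\langle e,G(x)\rangle$ and $b=-e$. By \eqref{eq:FS}, the
point $(\bar x,\bar\lambda-e)$ lies in $F^{-1}(a,e)$, and its size is
$O(\|a\|+\|e\|)$. Hence (iii) holds.
\end{proof}

\begin{remark}
The main result of \cite[Section 3.3]{BDZ} is the equivalence of (i), (ii) and
(iii) when $x^*$ is assumed to be a local solution satisfying the M-RCQ. The case
$\M=\R^n$, $\mathbb{Y}=\{0\}$ of Theorem~\ref{thm:main} is the Euclidean
characterization of \cite{DSZ17}.
\end{remark}

\begin{remark}
Lemma~\ref{lem:global} and Proposition~\ref{pro:penalty} use neither cone
reducibility nor second derivatives. So (ii), (iii) and (iv) remain equivalent for
$C^1$ data, every proper closed convex $\theta$ and every closed convex $\Q$.
\end{remark}

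\section{Riemannian augmented Lagrangian method}\label{sec:alm}

In \cite[Section 4]{BDZ}, following \cite{KS19}, the characterization is applied to
the augmented Lagrangian method. We record how the estimate behind its local linear
rate follows from \eqref{eq:calm}. Put $g=(g_1,g_2)$, $\pi^*=(y^*,z^*)$ and
$\Theta(v)=\theta(v_1)+\iota_\Q(v_2)$, and let
$\Theta^\rho(u)=\min_v\{\Theta(v)+\frac\rho2\|u-v\|^2\}$. Given a multiplier
estimate $\pi\in\W$, one step of the method computes $x^+$ and $\pi^+$ with
\begin{equation}\label{eq:alm}
\big\|\grad\big[f+\Theta^\rho(g(\cdot)+\pi/\rho)\big](x^+)\big\|\le\tau,\qquad
\pi^+=\nabla\Theta^\rho(g(x^+)+\pi/\rho).
\end{equation}

\begin{corollary}
Suppose that Theorem~\ref{thm:main}(i) holds, and let $\Omega\subset\W$ be bounded.
There are $c,\eta,\bar\rho>0$ such that every step \eqref{eq:alm} with
$\pi\in\Omega$, $\rho\ge\bar\rho$, $\tau\le\eta$ and $\dist(x^+,x^*)\le\eta$
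satisfies
\[
\dist(x^+,x^*)+\|\pi^+-\pi^*\|\le c\,\big(\tau+\|\pi-\pi^*\|/\rho\big).
\]
\end{corollary}

\begin{proof}
Let $\omega=\pi-\pi^*$, $\lambda=\pi^+-\pi^*$ and
$v=\prox_{\Phi/\rho}(G(x^+)+\omega/\rho)$. Since
$\nabla\Theta^\rho(u)=\rho(u-\prox_{\Theta/\rho}(u))$, we have
$(x^+,\lambda)\in S(a,b)$ with $b=v-G(x^+)=(\omega-\lambda)/\rho$ and, for small
$\eta$, $\|a\|\le2\tau$. The map $\prox_{\Phi/\rho}$ is nonexpansive and fixes $0$.
Hence $\|b\|\le2\|G(x^+)\|+\|\omega\|/\rho\le\delta$ for small $\eta$ and large
$\bar\rho$. Now \eqref{eq:calm} gives
$\|x^+\|+\|\lambda\|\le\kappa\big(2\tau+(\|\omega\|+\|\lambda\|)/\rho\big)$. Take
$\bar\rho\ge2\kappa$ and $c=4\kappa$.
\end{proof}

\section{Conclusion}\label{sec:concl}

At a local solution, isolated calmness makes a penalty function exact for all small
perturbations. This one fact yields the robustness of $\SK$ and of $F^{-1}$, the
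M-SRCQ and the M-SOSC. No second order necessary condition, stability theorem for
the feasible set or derivative of a set-valued mapping is needed. Since cone
reducibility is used only in Lemma~\ref{lem:second}, Theorem~\ref{thm:main} holds
for all convex data that satisfy the conclusions of that lemma.

\begin{thebibliography}{99}

\bibitem{BDZ} Bao, C., Ding, C., Zhou, Y.: On the robust isolated calmness of a
class of nonsmooth optimizations on Riemannian manifolds and its applications.
arXiv:2208.07518 (2022; version of April 8, 2025)

\bibitem{B94} Bonnans, J.F.: Local analysis of Newton-type methods for variational
inequalities and nonlinear programming. Appl. Math. Optim. 29, 161--186 (1994)

\bibitem{BS00} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization
Problems. Springer, New York (2000)

\bibitem{Bu91} Burke, J.V.: An exact penalization viewpoint of constrained
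optimization. SIAM J. Control Optim. 29, 968--998 (1991)

\bibitem{CS18} Cui, Y., Sun, D.: A complete characterization of the robust isolated
calmness of nuclear norm regularized convex optimization problems. J. Comput. Math.
36, 441--458 (2018)

\bibitem{DSZ17} Ding, C., Sun, D., Zhang, L.: Characterization of the robust
isolated calmness for a class of conic programming problems. SIAM J. Optim. 27,
67--90 (2017)

\bibitem{DR97} Dontchev, A.L., Rockafellar, R.T.: Characterizations of Lipschitzian
stability in nonlinear programming. In: Mathematical Programming with Data
Perturbations, pp. 65--82. Marcel Dekker, New York (1997)

\bibitem{DI13} Drusvyatskiy, D., Ioffe, A.D.: Quadratic growth and critical point
stability of semi-algebraic functions. arXiv:1309.1446 (2013)

\bibitem{DMN13} Drusvyatskiy, D., Mordukhovich, B.S., Nghia, T.T.A.: Second-order
growth, tilt stability, and metric regularity of the subdifferential.
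arXiv:1304.7385 (2013)

\bibitem{KS19} Kanzow, C., Steck, D.: Improved local convergence results for
augmented Lagrangian methods in $C^2$-cone reducible constrained optimization.
Math. Program. 177, 425--438 (2019)

\bibitem{M73} McShane, E.J.: The Lagrange multiplier rule. Amer. Math. Monthly 80,
922--925 (1973)

\bibitem{MMS19} Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Stability of KKT
systems and superlinear convergence of the SQP method under parabolic regularity.
arXiv:1910.06894 (2019)

\bibitem{NP26} Nghia, T.T.A., Pham, H.N.: Isolated calmness in regularized convex
optimization. arXiv:2601.18038 (2026)

\bibitem{R70} Rockafellar, R.T.: Convex Analysis. Princeton University Press,
Princeton (1970)

\bibitem{RW98} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer,
Berlin (1998)

\bibitem{S03} Shapiro, A.: On a class of nonsmooth composite functions. Math. Oper.
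Res. 28, 677--692 (2003)

\end{thebibliography}
\end{document}
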